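# Constrained Shortest Link-Disjoint Paths: Short Proofs of Equivalence, Rounding, and Convergence

Claude

*Autonomous unpublished manuscript*

***Abstract*— In a directed graph with positive integer link costs and delays, the CSDP(k) problem asks for k link-disjoint s-t paths of least total cost under a bound on their total delay. We give short proofs of the three principal theorems of Xiao, Thulasiraman, and Xue on this problem. First, its linear relaxation has the same value as the relaxation in which each path receives an equal share of the delay bound. Second, once the delays are made even and the bound odd, an optimal basic solution yields either optimal paths or two sets of paths with explicit cost and delay guarantees. Third, on this transformed problem, the simplex method does not cycle and takes pseudo-polynomial time, provided its bases are strongly feasible. The proofs use no Lagrangian duality, unimodularity, determinants, or updates of node potentials.**

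***Index Terms*— Link-disjoint paths, delay constraints, linear relaxation, rounding, network simplex method**

## I. Introduction

This paper concerns the selection of k link-disjoint paths of minimum total cost between two nodes of a network. In the CSDP(k) problem their total delay may not exceed $kT$. In the GCSDP(k) problem the delay of each path may not exceed $T$. Xiao, Thulasiraman, and Xue [1] based a linear programming approach to these problems on three results: an equivalence theorem [1, Theorem 2], a rounding theorem [1, Theorem 4], and a convergence theorem [1, Theorem 6]. Since each has a claim to be the main theorem of [1], we prove all three.

Approximation algorithms for CSDP(k) appear in [2] for $k=2$ and in [3], [4] for general $k$. The work closest to each of our proofs is as follows.

*Equivalence.* The proof in [1] uses two Lagrangian duals, symmetry and concavity of the dual function, unimodularity, and strong duality. We use two substitutions in the primal constraints. The idea is the standard one of averaging over the symmetries of a linear program; see, for example, [5].

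*Rounding.* The proof in [1] rests on a series of lemmas about basic solutions, the central one proved with Cramer's rule and block determinants. The shape of a basis for flows with one side constraint goes back to Glover et al. [6], and Guo [4] also exploits the cycle structure of the fractional links. A shorter known route is to place a basic solution on a low-dimensional face of the unconstrained polytope, as done for matchings in [7]. Here that route needs the integrality of the flow polytope and a description of its edges. Closest to our argument are Holzhauser, Krumke, and Thielen [8, Corollary 1 and Lemma 3]. They split a basic flow into an integer flow and a flow around one cycle, using the network simplex procedure for computing basic solutions, and then apply a parity argument. Our Lemma 1 uses the same splitting. We derive it from the fact that a forest with a link has a leaf, and read off both sets of paths from it.

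*Convergence.* The proof in [1] tracks two quantities, follows the node potentials through each degenerate pivot, and counts degenerate and nondegenerate pivots separately. The analysis in [8] works with two kinds of potentials and three kinds of reduced costs. We use one quantity that drops by at least a fixed amount at every pivot. Strongly feasible bases are due to Cunningham [9], and their interpretation as a perturbation is classical for ordinary network flows [10], [11, Ch. 11]. Our step is to carry that perturbation, with an explicit size, across the delay constraint by one correction along the basic cycle.

Section II gives the formulations and proves the equivalence theorem. Section III describes the transformed problem. Sections IV and V prove the rounding and convergence theorems, and Section VI is a summary. No result of [1] is assumed.

## II. The Two Relaxations and Their Equivalence

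Let $G(V,E)$ be a loopless directed graph with $n$ nodes and $m$ links, connected when directions are ignored. Link $e$ has positive integer cost $c_e$ and delay $d_e$. Fix distinct nodes $s,t$ and positive integers $k,T$. An s-t path is always directed. Other paths, cycles, and trees ignore link directions unless we say otherwise.

For $x\in\mathbb R^E$, put $c(x)=\sum_e c_ex_e$ and $d(x)=\sum_e d_ex_e$. Let $\partial x$ be the vector of net outflows of $x$ at the nodes. Let $b_s=1$, $b_t=-1$, and $b_u=0$ at the other nodes. A *k-flow* is a vector $x$ with $\partial x=kb$ and $\mathbf 0\le x\le\mathbf 1$. We identify a set of k link-disjoint s-t paths with its incidence vector, which is a 0-1 k-flow.

**RELAX-GCSDP(k):** Minimize $\sum_{i=1}^k c(x^i)$ subject to

$$\partial x^i=b,\quad d(x^i)\le T,\quad x^i\ge\mathbf 0\quad(1\le i\le k),\qquad \sum_{i=1}^k x^i\le\mathbf 1. \tag{1}$$

**RELAX-CSDP(k):** Minimize $c(x)$ subject to

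$$\partial x=kb,\qquad d(x)\le kT,\qquad \mathbf 0\le x\le\mathbf 1. \tag{2}$$

**Theorem 1** ([1, Theorem 2]): The two relaxations are either both infeasible or have equal optimal values.

*Proof:* If $x^1,\dots,x^k$ satisfy (1), then $x=\sum_i x^i$ satisfies (2). If $x$ satisfies (2), then $x^1=\dots=x^k=x/k$ satisfy (1). Both substitutions preserve the cost. ■

## III. The Transformed Problem

Following [1], double every link delay and replace the bound $kT$ by $\Delta=2kT+1$. The result is called TCSDP(k). It has the same feasible and optimal sets of paths as CSDP(k), because an integer $a$ satisfies $a\le kT$ exactly when $2a\le 2kT+1$. From now on $d$ denotes the doubled delays, so **every link delay is even and $\Delta$ is odd**.

**RELAX-TCSDP(k):** Minimize $c(x)$ subject to

$$\partial x=kb,\qquad d(x)+w=\Delta,\qquad \mathbf 0\le x\le\mathbf 1,\qquad w\ge0. \tag{3}$$

Denote the optimal value by $OPT$. After one redundant node equation is dropped, the equations in (3) have a matrix $A$ with $n$ rows. A *basis* specifies $n$ *basic* variables with independent columns and fixes each other variable at one of its bounds. This determines a *basic solution*. The *basis graph* $G_b$ consists of all the nodes and the basic links.

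The graph $G_b$ is connected. Otherwise some component would avoid the dropped node, and the rows of its nodes would sum to zero on the basic columns. Counting links leaves two cases:

1. $w$ is basic, and $G_b$ is a spanning tree.
2. $w$ is nonbasic, so $w=0$, and $G_b$ has $n$ links and exactly one cycle $W$.

The *signed incidence vector* of an oriented path or cycle is $1$ on forward links, $-1$ on backward links, and $0$ elsewhere. We write $\chi$ for that of $W$ and put $d(W)=d(\chi)$. Note that $\partial\chi=\mathbf 0$.

## IV. Basic Solutions and Extraction of Link-Disjoint Paths

**Lemma 1:** Let $(x,w)$ be a feasible basic solution of (3).

(a) If $G_b$ is a tree, then $x$ is a 0-1 vector and $w$ is a positive integer.

(b) If $G_b$ has a cycle $W$, oriented either way, then there are 0-1 k-flows $Q$ and $P=Q+\chi$ and a number $0<\lambda<1$ such that

$$x=Q+\lambda\chi=\lambda P+(1-\lambda)Q. \tag{4}$$

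Moreover, $\lambda\,d(W)$ is an odd integer. In particular $d(W)\neq0$, the forward links of $W$ carry flow $\lambda$, and the backward links carry flow $1-\lambda$.

*Proof:* We use one observation: *if $\partial z$ is integral and $z$ is integral outside a tree, then $z$ is integral.* Otherwise the non-integral links would form a nonempty forest, and the net outflow at a leaf of this forest would not be an integer.

(a) Nonbasic links carry 0 or 1, so $x$ is integral by the observation. Then $w=\Delta-d(x)$ is odd and nonnegative.

(b) Choose a link $a$ of $W$, and choose $\lambda\in[0,1)$ so that $Q=x-\lambda\chi$ is integral on $a$. The observation, applied to the tree $G_b-a$, shows that $Q$ is integral. Since $w=0$, the number $\lambda\,d(W)=\Delta-d(Q)$ is odd, so $\lambda\ne0$.

Put $P=Q+\chi$, so that $\partial P=\partial Q=kb$. Off $W$, the vectors $P$, $Q$, and $x$ agree. On $W$, the values $P_e$ and $Q_e$ are consecutive integers with $x_e\in[0,1]$ strictly between them, so they are 0 and 1 in some order. ■

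**Theorem 2** ([1, Theorem 4]): Let $(x,w)$ be an optimal basic solution of RELAX-TCSDP(k), and let $G'$ be the subgraph of links with $x_e>0$.

(a) If $G_b$ has no cycle, then $G'$ consists of k link-disjoint s-t paths with total delay less than $\Delta$. These paths are optimal for CSDP(k).

(b) If $G_b$ has a cycle $W$, orient it so that $d(W)<0$, and let $\lambda$ be the flow on its forward links, as in Lemma 1. Then $G'$ contains sets $P$ and $Q$, each of k link-disjoint s-t paths, such that

$$d(P)<\Delta<d(Q),\qquad c(Q)\le OPT\le c(P^*)\le c(P), \tag{5}$$

where $P^*$ is an optimal solution of CSDP(k). Furthermore,

$$\frac{c(P)}{c(P^*)}\le1+\frac{1-\lambda}{\lambda}\left(1-\frac{c(Q)}{c(P)}\right),\qquad \frac{d(Q)}{\Delta}=1+\frac{\lambda}{1-\lambda}\left(1-\frac{d(P)}{\Delta}\right). \tag{6}$$

*Proof:* The graph $G'$ has no directed cycle, since reducing the flow around one would lower both cost and delay. Hence every 0-1 k-flow supported in $G'$ is exactly a set of k link-disjoint s-t paths. Indeed, flow conservation lets us follow its links from $s$ to $t$ and delete the resulting path, k times in succession. What remains is a nonnegative circulation with no directed cycle, and is therefore zero.

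(a) By Lemma 1(a), $x$ itself is such a set of paths, and $d(x)<\Delta$. Its cost is $OPT$, which is a lower bound on the cost of every feasible set of paths.

(b) Take $P$ and $Q$ from Lemma 1(b). By (4), both are supported in $G'$, and

$$\Delta=\lambda d(P)+(1-\lambda)d(Q),\qquad OPT=\lambda c(P)+(1-\lambda)c(Q). \tag{7}$$

Since $d(P)-d(Q)=d(W)<0$, the first identity gives $d(P)<\Delta<d(Q)$. Thus $P$ is feasible, and $OPT\le c(P^*)\le c(P)$. The second identity now gives $c(Q)\le OPT$, proving (5).

The delay formula in (6) is the first identity of (7) rearranged. The second identity gives $OPT\ge\lambda c(P)>0$ and hence

$$\frac{c(P)}{c(P^*)}-1\le\frac{c(P)-OPT}{OPT}\le\frac{(1-\lambda)\bigl(c(P)-c(Q)\bigr)}{\lambda\,c(P)}.$$

This is the cost bound in (6). ■

The printed statement of part (a) in [1] places the paths in $G_b$. A tree cannot contain two link-disjoint s-t paths, and the proof in [1] constructs them in $G'$, as stated here. The delay formula in (6) appears in [1] as an inequality.

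## V. Anti-Cycling and Complexity of the Simplex Method

Let $C$ and $D$ be the largest link cost and link delay in TCSDP(k). Fix any node $r$ as the root.

### A. Pivots and Strongly Feasible Bases

The *reduced costs* of a basis are the entries of $\rho=c-yA$, where $y$ is chosen so that $\rho$ vanishes on the basic variables. A *pivot* selects a nonbasic variable $j$ that is at its lower bound with $\rho_j<0$, or at its upper bound with $\rho_j>0$. It either exchanges $j$ with a basic variable or moves $j$ to its opposite bound. All other nonbasic variables remain nonbasic and keep their values.

By Lemma 1, a link of $G_b$ with flow 0 or 1 lies on no cycle of $G_b$. It therefore points unambiguously toward or away from $r$.

**Definition 1:** A feasible basis is *strongly feasible* if its basic links with flow 0 point away from $r$ and its basic links with flow 1 point toward $r$.

To treat both kinds of basis together, regard $w$ as the flow on an extra loop with cost 0, delay 1, and no upper bound. Include this coordinate in $x$, so that the equations in (3) read $\partial x=kb$ and $d(x)=\Delta$. When $w$ is basic, let $W$ be this loop and let $\chi$ be its unit vector. Put $q=|d(W)|$.

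**Property 1:** For every feasible basis, $1\le q\le nD$ and $qx$ is integral. Each variable on $W$ is at least $1/q$ away from its bounds, and every other variable is 0 or 1.

*Proof:* If $W$ is the loop, then $q=1$ and Lemma 1(a) applies. Otherwise $W$ has at most $n$ links, and Lemma 1(b) shows that $q\neq0$ and that $\lambda\in(0,1)$ is a multiple of $1/q$. ■

### B. Bounding the Number of Pivots

**Theorem 3** ([1, Theorem 6], with an explicit bound): Suppose that all bases visited by the simplex method on RELAX-TCSDP(k) are strongly feasible. Then the method does not cycle and makes at most $2mn^4CD^3$ pivots. Its running time is therefore pseudo-polynomial.

*Proof:* Put $\varepsilon=1/(2n^2D)$. Given a strongly feasible basis with solution $x$, choose a path in $G_b$ from $r$ to each other node. Let $f$ be the sum of the signed incidence vectors of these paths. Then $|f_e|<n$ and $|d(f)|<n^2D$. Also, $\partial f$ equals $n-1$ at $r$ and $-1$ at every other node, whatever the basis. Define

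$$\hat x=x+\varepsilon\left(f-\frac{d(f)}{d(W)}\,\chi\right). \tag{8}$$

This vector agrees with $x$ on the nonbasic variables. It satisfies $\partial\hat x=kb+\varepsilon\,\partial f$ and $d(\hat x)=\Delta$, so $A\hat x$ does not depend on the basis.

*Every basic variable of $\hat x$ lies strictly between its bounds.* A basic link $e$ off $W$ is a bridge of $G_b$. At least one chosen path crosses it, and all crossings lead away from $r$. By strong feasibility, $f_e>0$ if $x_e=0$ and $f_e<0$ if $x_e=1$. As $\varepsilon|f_e|<1$, we get $0<\hat x_e<1$. For $e$ on $W$, the claim follows from Property 1, because

$$|\hat x_e-x_e|<\varepsilon\left(n+\frac{n^2D}{q}\right)\le\frac{2n^2D\,\varepsilon}{q}=\frac1q.$$

*Every pivot lowers $c(\hat x)$.* Let the pivot select $j$, and mark the quantities of the next basis with primes. We have $A\hat x'=A\hat x$, and the two vectors agree on all the old nonbasic variables except $j$. Hence

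$$c(\hat x')-c(\hat x)=\rho\cdot(\hat x'-\hat x)=\rho_j(\hat x'_j-\hat x_j).$$

Here $\hat x_j$ is at a bound, while $\hat x'_j$ is strictly between the bounds or at the opposite bound. The sign condition on $\rho_j$ makes the product negative. In particular, no basis recurs.

By (8) and Property 1, $c(\hat x)$ is an integer multiple of $\varepsilon/q$, and $c(\hat x')$ is an integer multiple of $\varepsilon/q'$. Each pivot therefore lowers $c(\hat x)$ by at least

$$\frac{\varepsilon}{qq'}\ge\frac1{2n^4D^3}.$$

Since $0\le c(\hat x)\le mC$, there are at most $2mn^4CD^3$ pivots. Each consists of scanning the variables and solving a constant number of linear systems with the basis matrix. Rational linear systems can be solved in time polynomial in their encoding length [12], so the total time is pseudo-polynomial. ■

As in [1, Theorem 6], strong feasibility is a hypothesis. The bound holds for every choice of entering and leaving variables that maintains it.

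## VI. Summary

We have reproved the equivalence, rounding, and convergence theorems of [1] under their original hypotheses. Equivalence follows by adding k flows in one direction and dividing by k in the other. The rounding guarantees follow from the identity $x=\lambda P+(1-\lambda)Q$, which needs only parity and a leaf of a forest. The same identity controls the denominators of basic solutions. This allows one perturbed cost to rule out cycling and to bound the number of pivots at the same time.
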